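# Ordered Weighted ℓ₁ Regression with Correlated Clusters of Unknown Sizes: Optimal Weights and the Limits of Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates form clusters of identical copies, *ordered weighted ℓ₁* (OWL) regularization estimates a $p$-dimensional signal involving $s$ clusters from $O(s\log p)$ samples, whatever the cluster sizes. We ask what survives when the copies are imperfect. We study noiseless exact recovery of cluster-wise constant signals, with independent Gaussian clusters of arbitrary unknown sizes and a fixed within-cluster correlation $\rho\in[1/2,1)$. For $s\ge2$, the worst-case sample complexity of the best OWL norm is of order $\min\{p,sp^{2/3}\}$, and linearly decaying (OSCAR) weights attain it. For fixed $s$, the best convex regularizer chosen independently of the data needs $(\log p)^{2s+1+o(1)}$ samples. This rate is attained by a new norm, for which we give no efficient algorithm. For $s\ge6\log p$, no such regularizer improves on OSCAR by more than a constant factor. The upper bounds are stable under noise. Clustering the covariates before regressing needs only $O(s\log p)$ samples, so leaving the clustering to a fixed convex penalty has an exponential price in $s$, up to $s$ of order $\log p$.

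## 1 Introduction

There are two ways to handle groups of strongly correlated covariates in a regression. One is to find the groups first and then regress on them (Bühlmann et al., 2013). The other is to use a fixed convex penalty that pulls the coefficients of correlated covariates together. The elastic net (Zou and Hastie, 2005), OSCAR (Bondell and Reich, 2008), the clustered LASSO (She, 2010) and the OWL or SLOPE norms (Zeng and Figueiredo, 2014; Bogdan et al., 2015) are penalties of this kind.

Figueiredo and Nowak (2016) gave theoretical support to the second approach. They showed that OWL ties the coefficients of sufficiently close columns. For exactly replicated Gaussian columns, they showed that $O(s\log p)$ samples suffice however large the $s$ relevant clusters are. They left the choice of the weights open. This paper asks whether any weights, or any fixed convex penalty, can keep that guarantee for exact recovery when the correlation is below one. The contributions are as follows.

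a) We determine the worst-case sample complexity of the OWL family for equicorrelated Gaussian clusters, up to absolute constants, for all $s\ge2$ and $\rho\in[1/2,1)$. This settles the choice of weights in the minimax sense for this model.

b) We construct a permutation-invariant norm that needs only polylogarithmically many samples when $s$ is fixed.

c) We prove lower bounds for *every* convex regularizer chosen independently of the data. For fixed $\rho$, they show that the new norm is optimal up to a factor $O((\log\log p)^2)$ when $s$ is fixed, and that OSCAR is optimal up to a constant when $s\ge6\log p$.

### Notation

We write $[a]=\{1,\dots,a\}$. For a set $G$, $\mathbf 1_G$ is its indicator vector, $x_G$ is the restriction of $x$ to $G$, and $S_G(x)=\sum_{i\in G}x_i$.

A *block projection* $Q$ is specified by disjoint sets, called its blocks. It replaces the entries in each block by their mean and sets all other entries to zero. We write $I(Q)$ for the set of indices outside the blocks, and $|x|_Q=(\sum_G S_G(x)^2)^{1/2}$, with the sum over blocks. The set of block projections with at most $s$ blocks, including $Q=0$, is $\mathcal Q_s$.

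The letter $g$ denotes a standard Gaussian vector. The expected maximum of $b$ independent standard Gaussians is $\mu_b$. Thus $\mu_2=1/\sqrt\pi>1/2$ and $c\sqrt{\log b}\le\mu_b\le\sqrt{2\log b}$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

### 1.1 Definitions and Problem Formulation

Given $w_1\ge\dots\ge w_p\ge0$ with $w_1>0$, the OWL norm is $\Omega_w(x)=\sum_i w_i|x|_{[i]}$, where $|x|_{[i]}$ is the $i$-th largest magnitude in $x$. The weights $w_i=\tau+\Delta(p-i)$ give OSCAR:
$$\Omega_w(x)=\tau\|x\|_1+\Delta\sum_{i<j}\max\{|x_i|,|x_j|\}.\tag{1}$$

An *instance* consists of a partition of $[p]$ into clusters and a signal $x^\star$. The signal is constant on each cluster and vanishes outside at most $s$ clusters, called *active*. Cluster sizes are unrestricted.

Fix $\rho\in[1/2,1)$ and put $\eta=\sqrt{1-\rho}$. The rows of $A\in\mathbb R^{n\times p}$ are independent copies of the vector $\xi$ given by
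$$\xi_i=\sqrt\rho\,b_G+\eta\,g_i\qquad(i\in G),$$
where $G$ ranges over the clusters and all $b_G,g_i$ are independent standard Gaussians. If $\Sigma$ is the covariance of $\xi$, then
$$\|h\|_\Sigma^2:=h^T\Sigma h=\rho\sum_GS_G(h)^2+\eta^2\|h\|_2^2.\tag{2}$$

From $y=Ax^\star+\nu$ and a convex function $\Omega:\mathbb R^p\to\mathbb R$, we form the problems
$$\min_x\Omega(x)\ \text{ s.t. }\ \tfrac1n\|Ax-y\|_2^2\le\varepsilon^2,\tag{3}$$
$$\min_x\Omega(x)\ \text{ s.t. }\ \tfrac1n\|Ax-y\|_1\le\varepsilon.\tag{4}$$

Let $n^\star(\Omega)$ be the least $n$ such that, on every instance with $\nu=0$ and $\varepsilon=0$, the signal $x^\star$ is the unique solution with probability at least $1/2$. Define
$$n_{\rm OWL}=\min_w n^\star(\Omega_w),\qquad n_{\rm cvx}=\min_{\Omega\text{ convex}}n^\star(\Omega).$$
The regularizer may depend on $n,p,s,\rho$, but not on the instance or the data. It need not be a norm or have any symmetry.

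Exact recovery here amounts to finding the structure. If $n\ge s$, then almost surely $x^\star$ is the only feasible vector that is constant on the active clusters and zero elsewhere. Any other solution splits a relevant cluster or selects an irrelevant covariate.

### 1.2 Preview of the Main Results and Related Work

Set
$$n_0=\min\big\{p,\ s\log(ep/s)+s(\eta p)^{2/3}\big\}.$$

**Theorem 1.1.** *Let $\rho\in[1/2,1)$, and let $p$ exceed an absolute constant.*

*(i) If $2\le s\le p$, then $c\,n_0\le n_{\rm OWL}\le C\,n_0$. The upper bound is attained by OSCAR with*
$$\tau=\sqrt{2\log(ep/s)},\qquad\Delta=(\eta p)^{1/3}/p.\tag{5}$$

*(ii) If $1\le s\le\log p$, then*
$$c\log p\left[s+\frac{\eta^2}{(\log\log p)^2}\Big(\frac{c\log p}{s}\Big)^{2s}\right]\le n_{\rm cvx}\le C\log p\left[s+\eta^2\Big(\frac{C\log p}{s}\Big)^{2s}\right].$$

*(iii) If $6\log p\le s\le p$ and $\eta p\ge\log^3p$, then $c\,n_0\le n_{\rm cvx}\le C\,n_0$.*

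For $2\le s\le\sqrt p$, part (i) shows that OWL needs $O(s\log p)$ samples exactly when $1-\rho=O(p^{-2}\log^3p)$. For fixed $s$ and $\rho$, part (ii) gives $n_{\rm cvx}=(\log p)^{2s+1+o(1)}$. Each further cluster therefore *multiplies* the sample size by about $\log^2p$. Since $n_{\rm cvx}$ is nondecreasing in $s$, it is $p^{\Theta(1)}$ for fixed $\rho$ and $s$ of order $\log p$.

The assumption that $\Omega$ does not depend on $A$ is essential. With $n\ge C\log p$, thresholding the sample covariances at $1/4$ finds the partition with high probability. The cluster sums of the columns are independent Gaussian vectors. After normalizing them, ℓ₁ minimization succeeds with $O(s\log(ep/s))$ samples (Chandrasekaran et al., 2012). This is the strategy of Bühlmann et al. (2013). Li et al. (2020) obtain related guarantees with a penalty built from an estimated covariance. Theorem 1.1 measures the cost of omitting that step.

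Our lower bounds rule out error bounds that vanish with the noise. They do not contradict the bound of Figueiredo and Nowak (2016) for general covariances, which retains a term proportional to $\|x^\star\|_2/\sqrt n$ when $\varepsilon=0$.

Bogdan et al. (2022) characterize pattern recovery by SLOPE for a given design and given weights. Jalali et al. (2019) study norms for sparse vectors with few distinct values. Lower bounds for whole classes of penalties are known for separable penalties on specially constructed designs (Zhang et al., 2017). They are also known for convex penalties in proportional asymptotics, with isotropic or rotationally invariant designs (Celentano and Montanari, 2022; Tan et al., 2026). Traonmilin et al. (2021) optimize over convex regularizers using restricted isometry criteria. None of these works gives the sample complexity for hidden clusters of unequal sizes.

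An informal example explains the exponent $2/3$. Take one very large active cluster, and one of size $m$ with a smaller coefficient. To hold the small cluster together, the weights must drop by about $\eta$ across its $m$ ranks. Otherwise it costs about $m$ samples. Its ranks depend on the unknown size of the large cluster, so the weights must drop at this rate everywhere. They then reach height $\eta p/m$, which costs $(\eta p/m)^2$ samples. The two costs balance at $m=(\eta p)^{2/3}$.

## 2 Clustering Inequalities

Figueiredo and Nowak (2016) derive clustering from *strong Schur convexity*: a transfer between two coefficients lowers the penalty in proportion to the amount transferred. We need versions of this property for whole blocks.

### 2.1 OSCAR

**Theorem 2.1.** *For the norm (1), every block projection $Q$ and every $x$,*
$$\Omega_w(x)\ge\Omega_w(Qx)+\tau\|x_{I(Q)}\|_1+\frac\Delta4\sum_{\text{blocks }G}|G|\,\|(x-Qx)_G\|_1.$$

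The gain is proportional to the size of the block, as in sum-of-norms clustering (Panahi et al., 2017). Small blocks are therefore only weakly protected.

### 2.2 The Averaging Norm

To protect all blocks equally, define
$$\Phi_s(x)=\sup\Big\{\sum_{t=1}^T\|x_{t-1}-x_t\|_1:\ T\ge1,\ x_0=x,\ x_t=Q_tx_{t-1},\ Q_t\in\mathcal Q_s\Big\}.$$

**Theorem 2.2.** *Let $p\ge2$, $L=\lceil\log_2p\rceil$ and $K_s=55^s\binom{L+s-1}{s}$. Then $\Phi_s$ is a permutation-invariant norm, and for all $x$ and all $Q\in\mathcal Q_s$,*
$$\Phi_s(x)\ge\Phi_s(Qx)+\|x-Qx\|_1,\qquad\|x\|_1\le\Phi_s(x)\le K_s\|x\|_1.$$

Defining a norm by the greatest length of a trajectory is a known device in the theory of paracontracting matrices (Vladimirov et al., 2000). Chazelle (2011) bounds trajectory lengths for other averaging systems. The content of Theorem 2.2 is the bound $K_s$, which is polylogarithmic in $p$ for fixed $s$.

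### 2.3 Proofs of Theorems 2.1 and 2.2

*Proof (of Theorem 2.1).* First, $\|x\|_1\ge\|Qx\|_1+\|x_{I(Q)}\|_1$. Next consider the pairs in (1) that do not lie in a common block. By Jensen's inequality, their total contribution does not increase when $x$ is replaced by $Qx$.

Within a block $G$ with mean $\bar x$, use $\max\{|a|,|b|\}=|a+b|/2+|a-b|/2$. Summed over pairs, the first terms give at least $\binom{|G|}2|\bar x|$, which is the contribution of these pairs for $Qx$. The second terms give
$$\frac14\sum_{i,j\in G}|x_i-x_j|\ge\frac{|G|}4\sum_{i\in G}|x_i-\bar x|.\qquad\square$$

*Proof (of Theorem 2.2).* The function $\Phi_s$ is a supremum of seminorms and is permutation-invariant. Taking $Q_1=Q$ gives the first inequality, and taking $Q_1=0$ gives $\Phi_s\ge\|\cdot\|_1$. It remains to prove the upper bound.

For $l\ge1$, let $K(s,l)\ge1$ be the supremum of the length $\sum_t\|x_{t-1}-x_t\|_1$ over trajectories with $\|x_0\|_1=1$ in which each $Q_t$ has at most $s$ blocks, of total size at most $2^l$. Clearly $K(0,l)=1$. We show that for all $s,L\ge1$,
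$$K(s,L)\le55\sum_{l=1}^LK(s-1,l).\tag{6}$$
Induction on $s$ then gives $K(s,L)\le55^s\binom{L+s-1}s$. The idea is to fold the range of values so that the highest block is sent to zero, leaving $s-1$ blocks.

By linearity and the triangle inequality, we may take $x_0$ to be a coordinate vector. Then $x_t\ge0$, and both $\|x_t\|_1$ and $M_t=\|x_t\|_\infty$ are nonincreasing from $1$. We assign each term $|x_{t-1,i}-x_{t,i}|$ according to the value of $x_{t,i}$.

The terms with $x_{t,i}=0$ add up to $\|x_{t-1}\|_1-\|x_t\|_1$ at time $t$, and so to at most $1$ overall. Cover $(0,1]$ by the windows $(2^{-l},2^{1-l}]$ for $1\le l\le L$, together with $(0,2^{-L}]$, to which we also assign $l=L$. Fix a window $(a,b]$. Then $b-a=2^{-l}$, and every $x_t$ has at most $2^l$ entries above $a$.

*Step 1: convexity remainders.* For $\theta\ge0$, define entrywise
$$j_t(\theta)=(x_{t-1}-\theta)_+-(x_t-\theta)_+-\mathbf 1\{x_t>\theta\}(x_{t-1}-x_t)\ \ge0.$$
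The last term sums to zero on each block of $Q_t$ and vanishes off the blocks. So, with $\phi_t(\theta)=\|(x_t-\theta)_+\|_1$, we have $\|j_t(\theta)\|_1=\phi_{t-1}(\theta)-\phi_t(\theta)$. For any nonincreasing sequence $\theta_t\in[a,b]$, telescoping gives
$$\sum_t\|j_t(\theta_t)\|_1\le\phi_0(\theta_0)+\sum_t\big[\phi_{t-1}(\theta_t)-\phi_{t-1}(\theta_{t-1})\big]\le1+2^l(b-a)=2.\tag{7}$$

*Step 2: folding.* Let $b_t$ be the point of $[a,b]$ closest to $M_t$, and let
$$\psi_t(u)=\big(\min\{u-a,\,b_t-u\}\big)_+=(u-a)_+-2\Big(u-\frac{a+b_t}2\Big)_++(u-b_t)_+.$$
Put $r_t=\psi_t(x_t)$ and $v_t=\psi_t'(x_t)(x_{t-1}-x_t)$ entrywise, using the left derivative. Then $r_0=0$, and $\|v_t\|_1$ is exactly the length assigned to this window at time $t$. Moreover, $r_{t-1}=r_t+v_t+f_t$, where
$$f_t=j_t(a)-2j_t\Big(\frac{a+b_t}2\Big)+j_t(b_t)+(\psi_{t-1}-\psi_t)(x_{t-1}).$$
The last term has ℓ₁ norm at most $2^l(b_{t-1}-b_t)$. Together with (7), this gives $\sum_t\|f_t\|_1\le9$.

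*Step 3: induction.* Let $Q_t'$ retain the blocks of $Q_t$ on which $r_t\ne0$. Their total size is at most $2^l$. There are at most $s-1$ of them, because $\psi_t(M_t)=0$. Since $Q'_tr_t=r_t$ and $Q_t'v_t=0$,
$$r_t=Q'_tr_{t-1}-Q_t'f_t,\qquad v_t=(r_{t-1}-Q'_tr_{t-1})-(f_t-Q'_tf_t).$$
The first identity writes $(r_t)$ as a sum of trajectories, one started from $-Q_k'f_k$ at each time $k$. Hence $\sum_t\|r_{t-1}-Q_t'r_{t-1}\|_1\le9K(s-1,l)$. The second identity then gives
$$\sum_t\|v_t\|_1\le9K(s-1,l)+18\le27K(s-1,l).$$
Adding the $L+1$ windows and the terms with $x_{t,i}=0$ proves (6). □

## 3 Error Bounds

### 3.1 General Error Bound

**Theorem 3.1.** *Fix an instance with $p\ge2$ and $\rho\in[1/2,1)$. Suppose that either*

*(a) $\Omega$ is OSCAR with the parameters (5), and $n\ge Cn_0$; or*

*(b) $\Omega=\|\cdot\|_1+\eta\Phi_s$, and $n\ge Cs(1+\eta K_s)^2\log p$.*

*Then the following holds with probability at least $1-e^{-n/32}$. Whenever $x^\star$ is feasible for (3) or (4), every solution $\widehat x$ of that problem satisfies $\|\widehat x-x^\star\|_\Sigma\le8\varepsilon$.*

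Since $\Sigma$ is invertible, $\varepsilon=0$ gives exact recovery.

### 3.2 Proof of Theorem 3.1

We use the descent-cone method (Chandrasekaran et al., 2012). The following lemma is the min–max inequality of Gordon (1985), combined with Gaussian concentration. Write $W(\mathcal U)=\mathbb E\max_{u\in\mathcal U}\langle g,u\rangle$.

**Lemma 3.1.** *Let $\mathcal U,\mathcal V$ be compact sets of unit vectors, and let $B$ be a standard Gaussian matrix of matching size. For $t>0$, with probability at least $1-e^{-t^2/2}$,*
$$\min_{u\in\mathcal U}\max_{v\in\mathcal V}v^TBu>W(\mathcal V)-W(\mathcal U)-t.$$

*Proof (of Theorem 3.1).* Let $\mathcal D$ be the closure of the set of $h$ with $\|h\|_\Sigma=1$ such that $\Omega(x^\star+\alpha h)\le\Omega(x^\star)$ for some $\alpha>0$. We may assume it is nonempty. Put $W=\mathbb E\max_{h\in\mathcal D}\langle\xi,h\rangle$.

Write $A=B\Sigma^{1/2}$, and apply Lemma 3.1 with $\mathcal U=\Sigma^{1/2}\mathcal D$, $\mathcal V=\{\pm n^{-1/2}\}^n$ and $t=\sqrt n/4$. If $n\ge16W^2$, then with the stated probability
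$$\|Ah\|_1/n\ge\sqrt{2/\pi}-1/2\ge1/4\qquad\text{for all }h\in\mathcal D.$$
Both problems give $\|A(\widehat x-x^\star)\|_1/n\le2\varepsilon$, so the conclusion follows. It remains to bound $W$.

Let $Q$ have the active clusters as its blocks, and let $I=I(Q)$. For $h\in\mathcal D$, let $e$ be the restriction of $h-Qh$ to the active clusters. By (2),
$$\|Qh\|_1\le\sqrt{2s},\qquad\rho\sum_GS_G(h)^2\le1,\qquad\eta\|h\|_2\le1.\tag{8}$$

(a) Apply Theorem 2.1 to $x^\star+\alpha h$. Since $\Omega_w\le w_1\|\cdot\|_1$,
$$\tau\|h_I\|_1+\frac\Delta4\sum_{G\text{ active}}|G|\,\|e_G\|_1\le w_1\sqrt{2s}.\tag{9}$$
Now expand
$$\langle\xi,h\rangle=\sqrt\rho\sum_Gb_GS_G(h)+\eta\langle g,Qh\rangle+\eta\langle g_I,h_I\rangle+\eta\langle g,e\rangle.$$
Clip the inactive $b_G$ and the entries of $g_I$ at level $\tau$. In the last term, clip $g_G$ at level $t_G=\Delta|G|/(4\eta)$. By (9), the clipped parts contribute at most $2w_1\sqrt{2s}$.

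Bound the remaining parts by Cauchy–Schwarz and (8), using $\mathbb E(|g_1|-t)_+^2\le e^{-t^2/2}$. The active $b_G$ and the term $\eta\langle g,Qh\rangle$ contribute at most $\sqrt s$ each in expectation. Thus
$$W\le2w_1\sqrt{2s}+2\sqrt s+2\sqrt{pe^{-\tau^2/2}}+\Big(\sum_{G\text{ active}}|G|e^{-t_G^2/2}\Big)^{1/2}.$$
Here $w_1\le\tau+(\eta p)^{1/3}$ and $pe^{-\tau^2/2}\le s$. Also,
$$|G|e^{-t_G^2/2}=\frac{4\eta}{\Delta}\,t_Ge^{-t_G^2/2}\le4(\eta p)^{2/3}.$$
Together with the trivial bound $W\le\sqrt p$, this gives $W^2\le Cn_0$.

(b) Theorem 2.2 gives $\|h_I\|_1+\eta\|e\|_1\le(1+\eta K_s)\|Qh\|_1$. Therefore
$$\langle\xi,h\rangle=\langle\xi,Qh\rangle+\langle\xi_I,h_I\rangle+\eta\langle g,e\rangle\le\max\{\|\xi\|_\infty,\|g\|_\infty\}\,(2+\eta K_s)\sqrt{2s}.$$
The maximum has expectation at most $\sqrt{2\log(4p)}$. □

## 4 Lower Bounds

### 4.1 Statements

**Theorem 4.1.** *Let $p\ge2$ and $1\le s\le p$. Every convex $\Omega$ satisfies $n^\star(\Omega)\ge cs\log(ep/s)$. If $s\ge2$, every OWL norm also satisfies $n^\star(\Omega_w)\ge c\min\{p,s(\eta p)^{2/3}\}$.*

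**Theorem 4.2.** *Let $\Omega$ be convex, and let $p$ exceed an absolute constant.*

*(a) If $1\le s\le\log p$, then $n^\star(\Omega)\ge\dfrac{c\,\eta^2\log p}{(\log\log p)^2}\Big(\dfrac{c\log p}s\Big)^{2s}$.*

*(b) If $6\log p\le s\le p$ and $\eta p\ge\log^3p$, then $n^\star(\Omega)\ge c\min\{p,s(\eta p)^{2/3}\}$.*

*Proof (of Theorem 1.1).* Combine Theorems 3.1, 4.1 and 4.2. For part (ii), note that $s\le\log p$ implies $K_s\le(C\log p/s)^s$ and $\log(ep/s)\ge c\log p$. The factor $s$ multiplying $K_s^2$ is absorbed by increasing $C$. □

### 4.2 Proof of Theorem 4.1

**Lemma 4.1.** *Fix an instance and a convex $\Omega$. Let $U$ be a finite set with $0\notin\operatorname{conv}U$. Suppose that all $h\in U$ have the same norm $\|h\|_\Sigma=\sigma$ and satisfy $\Omega(x^\star+h)\le\Omega(x^\star)$. Then*
$$n^\star(\Omega)>W^2/9,\qquad\text{where }W=\sigma^{-1}\,\mathbb E\max_{h\in U}\langle\xi,h\rangle.$$

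*Proof.* Let $1\le n\le W^2/9$. Apply Lemma 3.1 to $B^T$, with $\mathcal U$ the unit sphere of $\mathbb R^n$, $\mathcal V=\Sigma^{1/2}U/\sigma$ and $t=2\sqrt n$. With probability at least $1-e^{-2n}>1/2$, every unit vector $u$ has $\max_{h\in U}\langle u,Ah\rangle>0$. By separation, $Ah=0$ for some $h\in\operatorname{conv}U$. Then $x^\star+h$ is feasible, differs from $x^\star$, and has no larger penalty. □

We will also use the identity
$$\mathbb E\max\{g_1a+g_2b,\ g_1b+g_2a\}=\mu_2|a-b|.\tag{10}$$

*Proof (of Theorem 4.1).* For the first claim, monotonicity in $s$ lets us assume $s\le p/2$. Take singleton clusters, so that $\Sigma$ is the identity. Let $x^\star$ maximize $\Omega$ among the vectors with $s$ entries equal to $\pm1$ and the rest zero. Let $U$ consist of the differences $u-x^\star$, where $u$ is such a vector with support disjoint from that of $x^\star$. Then $\sigma=\sqrt{2s}$. Splitting the $p-s$ available indices into $s$ nearly equal groups shows that $\sigma W\ge cs\sqrt{\log(ep/s)}$. Lemma 4.1 gives the claim.

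For the second claim, let $r=\lfloor s/2\rfloor$. Let $m$ be the largest even integer not exceeding $\min\{(\eta p)^{2/3},p/(4r)\}$. If $m=0$, the first claim suffices, so assume $m\ge2$.

Put $q=\lceil p/2\rceil$ and $k=\lfloor p/(2rm)\rfloor\ge p/(4rm)$. There are $k$ disjoint runs of $rm$ consecutive ranks after rank $q$. On one of them, say $a+1,\dots,a+rm$, the weights drop by at most $w_q/k$.

Split $[a]$ into $r$ clusters of size at most $2a/r$, each with coefficient $r+1$. Split the run into $r$ consecutive clusters of size $m$, with coefficients $r,r-1,\dots,1$. All other indices are inactive singletons. Pair up the indices within each cluster of size $m$, and consider the vectors
$$h=-\frac m{ka}\mathbf 1_{[a]}+u,$$
where $u$ equals $(1,-1)$ or $(-1,1)$ on each pair and vanishes elsewhere.

The mean of $w_1,\dots,w_a$ exceeds $w_q/2$. Hence, for small $\alpha>0$,
$$\frac{\Omega_w(x^\star+\alpha h)-\Omega_w(x^\star)}\alpha\le-\frac mk\cdot\frac{w_1+\dots+w_a}a+\frac m2\cdot\frac{w_q}k<0.$$
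These vectors $h$ have a common norm, with $\|h\|_\Sigma^2\le2m^2/(k^2r)+\eta^2rm$. By (10), $\mathbb E\max_h\langle\xi,h\rangle=\mu_2\eta rm$. Lemma 4.1, applied to the vectors $\alpha h$, gives
$$n^\star(\Omega_w)\ge c\min\{rm,\ \eta^2k^2r^3\}\ge c\,rm,$$
where the last step uses $m^3\le\eta^2p^2$. Finally, $rm\ge c\min\{p,s(\eta p)^{2/3}\}$. □

### 4.3 Cycles of Signals

A general convex function has no weights to inspect. Instead, we show that successful recovery forces $\Omega$ to decrease along certain steps, for almost all labellings of the coordinates. We then arrange such steps in a closed cycle. The argument is in the spirit of cyclic monotonicity (Rockafellar, 1970).

Let $Q\in\mathcal Q_s$ act on $\mathbb R^D$, and let $\Gamma_Q$ be the group of permutations preserving each block. For $x'\in\mathbb R^D$, put
$$e=x'-Qx',\qquad\omega=\mathbb E\max_{\gamma\in\Gamma_Q}\langle g,\gamma e\rangle.$$
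We call $\omega$ the *width* of the move $x'\mapsto Qx'$. The move is *$\beta$-spread* if $\omega\ge\beta\|e\|_2>0$ and $e$ is supported either in $I(Q)$ or in its complement.

We call $x'\to x$ an *$(H,\beta)$-step* if there is a $Q\in\mathcal Q_s$ such that $Qx=x$, the move $x'\mapsto Qx'$ is $\beta$-spread, and $d=Qx'-x$ satisfies $0<|d|_Q\le\omega/H$. A step is thus an averaging followed by a small correction.

**Lemma 4.2.** *Let $x_0\to x_1\to\dots\to x_T=x_0$ be a cycle of $(H,\beta)$-steps in $\mathbb R^D$. Let $m$ be an integer with $mD\le p$ and $m\ge128(1+\beta^{-2})^2\log T$. Then every convex $\Omega$ satisfies*
$$n^\star(\Omega)\ge\tfrac1{72}\min\{\eta^2H^2,\ \beta^2m\}.$$

*Proof.* Arrange $mD$ of the coordinates in $m$ rows of length $D$. For a tuple $\pi=(\pi_1,\dots,\pi_m)$ of permutations of $[D]$, let $x^\pi\in\mathbb R^p$ have $j$-th row $\pi_jx$ and vanish off the array.

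*The instance.* A function cannot decrease strictly all the way round a cycle. So for each $\pi$ there is a $t$ with $\Omega(x_{t-1}^\pi)\le\Omega(x_t^\pi)$. Some $t$ therefore works for at least a fraction $1/T$ of all $\pi$. Let $Q,d,e,\omega$ belong to that step, and let $\Gamma=\Gamma_Q$.

The fraction is at least $1/T$ on some left coset of $\Gamma^m$. After relabelling coordinates, this coset is $\Gamma^m$ itself. Thus the set
$$\mathcal A=\{\gamma\in\Gamma^m:\Omega(x_{t-1}^\gamma)\le\Omega(x^\star)\},\qquad x^\star=x_t^{\rm id},$$
has density at least $1/T$ in $\Gamma^m$. Take the sets $[m]\times G$, for $G$ a block of $Q$, as the active clusters. Make all other indices singletons.

Let $U=\{d^{\rm id}+e^\gamma:\gamma\in\mathcal A\}$. Every $h\in U$ satisfies $\Omega(x^\star+h)\le\Omega(x^\star)$. The block projection of $h$ onto the active clusters is $d^{\rm id}\ne0$, so $0\notin\operatorname{conv}U$.

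Put $\kappa=1$ if $e$ is supported in $I(Q)$, and $\kappa=\eta$ otherwise. By (2), the vectors in $U$ have a common norm $\sigma$, and
$$\sigma^2\le m^2|d|_Q^2+\kappa^2m\|e\|_2^2,\qquad\mathbb E\max_{h\in U}\langle\xi,h\rangle=\kappa\,\mathbb E\max_{\gamma\in\mathcal A}\sum_{j=1}^m\langle g^{(j)},\gamma_je\rangle,\tag{11}$$
where the $g^{(j)}$ are independent standard Gaussian vectors.

*The width.* Choose $\gamma_j^*$ uniformly among the maximizers of $\langle g^{(j)},\gamma e\rangle$ over $\Gamma$. By symmetry, $\gamma^*$ is uniform on $\Gamma^m$. Let $Z$ be its Hamming distance to $\mathcal A$, that is, the least number of rows that must be changed. The bounded differences inequality (Boucheron et al., 2013) gives
$$1/T\le\mathbb P(Z=0)\le\exp\big(-2(\mathbb EZ)^2/m\big).$$
The assumption on $m$ then yields $\mathbb EZ\le m/(16(1+\beta^{-2}))$.

Let $V_j$ be the maximum minus the minimum of $\langle g^{(j)},\gamma e\rangle$ over $\Gamma$. The Gaussian Poincaré inequality gives
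$$\mathbb EV_j^2\le4(\omega^2+\|e\|_2^2)\le4\omega^2(1+\beta^{-2}).$$
At $\gamma^*$, the sum in (11) has expectation $m\omega$. By Cauchy–Schwarz, moving to a nearest point of $\mathcal A$ loses at most $(\mathbb EZ\cdot m\,\mathbb EV_1^2)^{1/2}\le m\omega/2$ in expectation. So, in Lemma 4.1,
$$W^2\ge\frac{\kappa^2m^2\omega^2/4}{m^2|d|_Q^2+\kappa^2m\|e\|_2^2}\ge\frac18\min\{\eta^2H^2,\beta^2m\}.\qquad\square$$

Rescaling turns moves into steps. If $z'\mapsto z=Qz'\ne0$ is $\beta$-spread with width $\omega$, then for every $\lambda>0$,
$$\lambda z'\ \to\ \lambda\Big(1+\frac{\omega}{H|z|_Q}\Big)z\quad\text{is an }(H,\beta)\text{-step}.\tag{12}$$

We therefore need long sequences of moves. Call a move *elementary, of size $b\ge2$ and gap $\delta>0$*, if it changes only one block, and that block has $b$ entries, of which $b-1$ are equal and the last differs from them by $\delta$. Such a move has width $\delta\mu_b$ and $\|e\|_2\le\delta$. It is therefore $\frac12$-spread.

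**Lemma 4.3.** *For $j\ge1$ and $N\ge2$, there is a sequence $\mathcal P_j(N)$ of elementary moves in $\mathbb R^N$, each with at most $j$ blocks, leading from $\mathbf 1_{\{1\}}$ to $\mathbf 1_{[N]}/N$. Its moves are indexed by the tuples $N>i_1\ge\dots\ge i_j\ge1$, and have size $i_j+1$ and gap $1/(i_1\cdots i_j)$. The moves with $i_1=i$ lead from $\mathbf 1_{[i]}/i$ to $\mathbf 1_{[i+1]}/(i+1)$, through vectors with entries in $[0,1/i]$ and sum $1$.*

*Proof.* Let $\mathcal P_0(N)$ be the single move from $\mathbf 1_{\{1\}}$ that averages all $N$ entries. To build $\mathcal P_j(N)$, do the following for $i=1,\dots,N-1$ in turn. Relabel $\mathcal P_{j-1}(i+1)$ so that it starts at $\mathbf 1_{\{i+1\}}$, and apply the map
$$u\mapsto(\mathbf 1_{[i+1]}-u)/i.$$
The image leads from $\mathbf 1_{[i]}/i$ to $\mathbf 1_{[i+1]}/(i+1)$. Sizes are unchanged and gaps are divided by $i$. Each move needs at most one new block, consisting of the indices of $[i+1]$ outside its old blocks. That set is empty when $j=1$. All the claims follow by induction. □

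### 4.4 Proof of Theorem 4.2

*Proof (of part (a)).* Let $N=m=\lfloor\sqrt{p/2}\rfloor$ and $D=2N$. Counting only the moves with $i_s\ge\sqrt N$, the widths in $\mathcal P_s(N)$ add up to at least
$$\frac{c\sqrt{\log N}}{s!}\Big(\sum_{\sqrt N\le i<N}\frac1i\Big)^s\ \ge\ \Lambda:=c\sqrt{\log N}\Big(\frac{\log N}{3s}\Big)^s.$$
If $\Lambda<16$, the claim follows from $n^\star(\Omega)\ge1$ after adjusting constants. Otherwise, set $H=\Lambda/(4\log\Lambda)\ge1$.

Run $\mathcal P_s(N)$ on the first $N$ coordinates of $\mathbb R^D$, rescaling by (12). Each unscaled move has $|z|_Q\le\|z\|_1=1$ and $\omega\le\mu_{i_s+1}/i_s\le1$. It therefore multiplies the scale by at least $1+\omega/H\ge e^{\omega/(2H)}$. We arrive at $\lambda\mathbf 1_{[N]}/N$, with
$$\lambda\ge e^{\Lambda/(2H)}=\Lambda^2\ge4H.$$

Next go to $\mathbf 1_{\{N+1\}}$, using the single block $\{N+1\}$. Here $|d|_Q=1$ and $e=\lambda\mathbf 1_{[N]}/N$. Pair $N-1$ nonzero entries of $e$ with zero entries outside the block. Then (10) gives $\omega\ge\lambda/4$, while $\|e\|_2=\lambda/\sqrt N$. So this is an $(H,\frac12)$-step.

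Repeating the construction with the two halves of $[D]$ exchanged returns to $\mathbf 1_{\{1\}}$. The cycle has length $T\le2N^s+2$, so $\log T\le C\log^2p$ and Lemma 4.2 applies for large $p$.

Since $(\log N/(3s))^s\le N^{1/(3e)}$, we have $H^2\le m/4$ for large $p$. Hence $n^\star(\Omega)\ge\eta^2H^2/72$. Finally, $\log\Lambda\le(s+1)\log\log p$, and the factor $(s+1)^2$ is absorbed into $c^{2s}$. □

To obtain the factor $s$ in part (b), we use the spare clusters to average many pairs at once. The following lemma is proved in Appendix A.

**Lemma 4.4.** *Let $R\ge8$ be a power of two. Suppose that a vector in $\mathbb R^{2R}$ takes two values, $R$ times each, differing by $\delta>0$. It can be brought to its mean by at most $R^2$ moves, each $(\sqrt R/24)$-spread. The last move averages all entries. Each earlier move has blocks of size one or two covering $[2R]$, and the widths of these earlier moves add up to at least $\delta R^2/64$.*

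*Proof (of part (b)).* Let $m=\lceil C_1(\eta p)^{2/3}\rceil$, for an absolute constant $C_1$ chosen below. Let $R$ be the largest power of two not exceeding $\min\{s/6,\,p/(4m)\}$. Set
$$N=2\Big\lfloor\frac p{4Rm}\Big\rfloor,\qquad j=\lceil2\log N\rceil+4,\qquad D=2NR.$$
For large $p$ we have $R\ge8$, $3R+j\le s$ and $mD\le p$.

*A sequence with many pair moves.* Take the part of $\mathcal P_j(N)$ with $i_1\ge N/2$. It leads from $2\cdot\mathbf 1_{[N/2]}/N$ to $\mathbf 1_{[N]}/N$, with all entries in $[0,2/N]$. Its moves of size two with $i_1=i$ have total gap
$$\frac1i\sum_{i\ge i_2\ge\dots\ge i_{j-1}\ge1}\frac1{i_2\cdots i_{j-1}}=\mathbb P(Y_2+\dots+Y_i\le j-2).$$
Here the $Y_a$ are independent, with $\mathbb P(Y_a=k)=(1-1/a)a^{-k}$ for $k\ge0$. To check the identity, let $Y_a$ count the occurrences of $a$ among $i_2,\dots,i_{j-1}$, and use $\prod_{a=2}^i(1-1/a)=1/i$.

Since $\sum_a\mathbb EY_a\le1+\log N$, Markov's inequality shows that this probability is at least $1/2$. The moves of size two therefore have total gap at least $N/4$.

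*Refining the sequence.* Replace each coordinate by $R$ copies, and pad with zeros to dimension $D$. Each move becomes $(\sqrt R/2)$-spread, because its width grows by a factor of at least $R$ while $\|e\|_2$ grows by $\sqrt R$.

Replace each former move of size two by the sequence from Lemma 4.4. During the pair averagings of that sequence, split the unaffected blocks into pieces of at most $N$ coordinates. This uses at most $2R+(R+j)\le s$ blocks. Each block sum is at most $2$ and the total sum is $R$, so $|z|_Q\le\sqrt{2R}$ for these moves.

Finish with the projection whose only block is the first $NR/2$ coordinates. It produces half of the starting vector. By (10), pairing the discarded entries with padding zeros, this move is also $(\sqrt R/2)$-spread. Over the whole sequence,
$$\sum_t\frac{\omega_t}{|z_t|_{Q_t}}\ge\frac N4\cdot\frac{R^2}{64}\cdot\frac1{\sqrt{2R}}\ge cNR^{3/2}.$$

*Closing the cycle.* Choose $H$ so that
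$$\prod_t\Big(1+\frac{\omega_t}{H|z_t|_{Q_t}}\Big)=2.$$
The product is at least $1+H^{-1}\sum_t\omega_t/|z_t|_{Q_t}$, so $H\ge cNR^{3/2}$. Rescaling by (12) gives a cycle of $(H,\sqrt R/24)$-steps, of length $T\le N^jR^2+1$.

We have $\log T\le C\log^2p$, with $C$ independent of $C_1$, and $m\ge C_1\log^2p$. So Lemma 4.2 applies once $C_1$ is large enough. Using $N\ge p/(4Rm)$ and $m^3\le8C_1^3\eta^2p^2$, it gives
$$n^\star(\Omega)\ge c\min\{\eta^2N^2R^3,\ Rm\}\ge c\,Rm\ge c\min\{p,\ s(\eta p)^{2/3}\}.\qquad\square$$

## 5 Conclusion

For exact recovery with equicorrelated Gaussian clusters of unrestricted sizes, no data-independent convex regularizer achieves $O(s\log p)$ samples at a fixed correlation $\rho\in[1/2,1)$. OSCAR is minimax optimal up to constants within the OWL family for $s\ge2$, and among all such regularizers for $s\ge6\log p$. For fixed $s\ge2$, the averaging norm reduces the sample size from order $p^{2/3}$ to order $(\log p)^{2s+1}$, and this exponent cannot be improved.

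Three questions remain open. The first is whether the factor $(\log\log p)^2$ in Theorem 1.1(ii) can be removed from the gap between the bounds. The second is the exact power of $p$ when $s$ is a small multiple of $\log p$. The third is whether a norm with the properties in Theorem 2.2 can be evaluated efficiently.

## Appendix A: Merging Two Groups Slowly

*Proof (of Lemma 4.4).* By translation and scaling, take the two values to be $0$ and $1$. Consider a move that averages disjoint pairs with gaps $\delta_k$. By (10), it has $\omega=\mu_2\sum_k\delta_k$ and $\|e\|_2^2=\frac12\sum_k\delta_k^2$. It is therefore $(\sqrt R/24)$-spread whenever
$$\sum_k\delta_k\ge\frac R4\max_k\delta_k>0.\tag{13}$$

*Building a staircase.* At stage $l$, the values are $0,2^{-l},2\cdot2^{-l},\dots,1$. Each interior value occurs $2R/2^l$ times, and each endpoint occurs $R/2^l$ times. The initial vector is stage $0$.

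While $2^l<R$, pair $R/2^{l+1}$ entries at each value with as many at the next value, keeping all pairs disjoint, and average them. This produces stage $l+1$. The move has $R/2$ equal gaps, so (13) holds. At the last stage, the sorted entries $u_1\le\dots\le u_{2R}$ have gaps $\delta_i=u_{i+1}-u_i$ equal to $1/R$ for odd $i$ and to $0$ for even $i$.

*Diffusion.* For $R^2/8$ rounds, average the pairs $(i,i+1)$, alternately over all odd $i$ and all even $i$. A round sets the averaged gaps to zero. It replaces each other gap by $(\delta_{i-1}+\delta_{i+1})/2$, with the convention $\delta_0=\delta_{2R}=0$.

So after $t$ rounds, for $i\equiv t+1\pmod 2$, the number $R\delta_i$ is the probability that a simple random walk from $i$ avoids $\{0,2R\}$ for $t$ steps. For $R/2\le i\le3R/2$ and $t\le R^2/8$, Kolmogorov's maximal inequality shows that this probability is at least $1/2$.

Each round therefore has $\max_i\delta_i\le1/R$ and $\sum_i\delta_i\ge1/4$. It satisfies (13) and has width at least $1/8$. The rounds have total width at least $R^2/64$.

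*The last move.* After the diffusion, $u_{i+R}-u_i\ge1/8$ for $1\le i\le R$, since this difference includes at least $R/4$ gaps of size at least $1/(2R)$. Now average all entries. Applying (10) to the pairs $(i,i+R)$ gives $\omega\ge R/16$, while $\|e\|_2\le\sqrt{2R}$. So this move is also $(\sqrt R/24)$-spread. The total number of moves is $\log_2R+R^2/8+1\le R^2$. □
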